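\documentclass{article}
\usepackage{amsmath,amssymb,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Generalized Cops and Robbers:\\Capturing Positional Equilibria on Cop-Win Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kehagias's \emph{Generalized Cops and Robbers} game (GCR), in which $N$ players move in turn on a finite graph and each player but the last pursues the next. For every graph and every $N\geq2$ we construct a \emph{positional equilibrium}, that is, a deterministic positional profile which is a Nash equilibrium from all initial states. It ends in a capture whenever the first player could catch the second in the two-player game, and it is computed in time polynomial in the number of states. Hence a graph is \emph{cop-win} if and only if GCR has a positional equilibrium which captures from every state. For $N\geq4$ the existence of capturing equilibria had been left open even on trees. We also treat other pursuit relations, and we give a three-player pursuit game with no positional equilibrium. This shows that the original existence theorem fails for the wider family of games for which it was claimed.
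\end{abstract}

\section{Introduction}

We study the equilibria of \emph{Generalized Cops and Robbers} (\emph{GCR}), the multi-player version of the \emph{Cops and Robbers} (\emph{CR}) game \cite{NW,Qu} introduced by Kehagias in \cite{K}.

In GCR the players $P_1,\dots,P_N$ take turns moving on a finite graph, and $P_n$ pursues $P_{n+1}$. The first capture ends the game. The captor gains $\gamma^T$ and the captured player loses $\gamma^T$, where $T$ is the capture time and $0<\gamma<1$. Everybody else receives zero.

The main theorem of \cite{K} (Theorem 3.1 there) states that some deterministic positional profile is a Nash equilibrium (NE) from every initial state. It does not say whether anybody is captured, and no method for computing the profile is given. Capture is studied separately in \cite{K}. If every initial state admits a capturing NE, then the graph is cop-win (Theorems 5.5 and 6.2). Beyond the two-player case, the converse is proved only for three players on a tree (Theorem 5.12), and Section 6 leaves open the case of $N\geq4$ players on a tree.\footnote{The remarks following \cite[Theorem 5.5]{K} first assert the three-player converse for all cop-win graphs and then deny it. The former is not proved, and the latter rests on an example which only exhibits one noncapturing NE.}

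We strengthen the existence theorem so that it answers this question too. On \emph{every cop-win graph} and for \emph{every} $N$, a single deterministic positional profile is a NE from all states and captures from all states. For fixed $N$ it can be computed in polynomial time. The capture property does not follow from existence alone: already on a tree with six vertices, some positional equilibria fail to capture.

We cannot use the existence theorem as a starting point, because its proof has a gap. The proof takes a randomized stationary equilibrium, which exists by Fink's theorem \cite{F}, and replaces each randomized move by a deterministic best reply. This preserves the mover's payoff, but it may change the payoffs of the others, and with them their best replies. Indeed, discounted turn-based games need not have deterministic stationary equilibria \cite{ZGL}. For $N\leq3$ existence can be recovered from zero-sum theory (compare \cite[Theorem 5.7]{K}); for $N\geq4$ we know of no earlier complete proof.

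The literature on CR is surveyed in \cite{BN}, and general two-player pursuit games are solved in \cite{BM,KK2}. Konstantinidis and Kehagias study a different multi-player game, in which several selfish cops chase one robber \cite{KK1}, and they determine when its threat equilibria are positional \cite{KK3}.

For general multi-player games on digraphs, subgame perfect equilibria exist under quantitative reachability objectives \cite{BBDG}, but that result does not give positional strategies. With terminal payoffs, a deterministic positional NE may fail to exist for three players \cite{BGMOV}. Bruy\`ere, Le Roux, Pauly and Raskin \cite{BLPR} obtain positional \emph{weak} subgame perfect equilibria for certain preferences over prefix-independent outcomes. Alluwaym, Main and Schewe \cite{AMS} construct stationary \emph{randomized} subgame perfect equilibria for win/lose reachability and safety objectives, and they show that randomization can be necessary. These results do not give ours, since a GCR player has both a pursuit and an evasion objective and also cares about time.

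Our tools have familiar origins. Lemmas \ref{onesided} and \ref{closure} are forms of retrograde analysis, and their rules resemble those of \cite[Section 4.1]{AMS}. The recursion in Lemma \ref{ordered} removes an attractor of the largest label, as in Zielonka's algorithm for parity games \cite{Z}.

In Section \ref{s2} we fix the notation. In Section \ref{s3} we construct equilibria for a class of perfect information games, by deciding first \emph{who} captures and only afterwards \emph{when}. In Section \ref{s4} we deduce the results on GCR. In Section \ref{s5} we turn to the other pursuit relations proposed in \cite[Section 7]{K} and prove: (i) the capture theorem for nonempty acyclic relations in which each player has at most one pursuer; (ii) existence of a positional equilibrium for \emph{layered} relations, which include directed cycles and all orientations of bipartite graphs; (iii) nonexistence for a three-player game on a graph with $14$ vertices. Section \ref{s6} lists the questions which remain.

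\section{Preliminaries\label{s2}}

Throughout, $G=(V,E)$ is a finite, simple, undirected graph, $N[x]$ is the closed neighborhood of $x$, $d(x,y)$ is the graph distance and $[N]=\{1,\dots,N\}$. The cop number is $c(G)$, and $G$ is \emph{cop-win} if $c(G)=1$. We use two immediate consequences of the definition.
\begin{enumerate}
\item If $c(G)=1$, one cop catches the robber from any position, whoever moves first. He walks to his winning initial vertex and starts from there.
\item If $c(G)>1$, then for every $x$ there is a $y$ such that a robber at $y$ escapes forever from a cop at $x$, whoever moves first. If the robber has the first move, he stays in place.
\end{enumerate}

A \emph{pursuit relation} is a digraph $D$ on $[N]$ with no loops and no pair of opposite arcs. If $n\to m$ is an arc, $P_n$ is a \emph{pursuer} of $P_m$ and $P_m$ is a \emph{target} of $P_n$. A \emph{state} is a tuple $s=(x^1,\dots,x^N,p)$, where $x^n\in V$ is the position of $P_n$ and $P_p$ has the move. He moves to a vertex of $N[x^p]$, and the turn passes to the next player in cyclic order. The game stops at the first \emph{capture state}, where $x^n=x^m$ for some arc $n\to m$. At such a state we put
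\[
q^n(s)=\begin{cases}
-1&\text{if $P_n$ shares his vertex with a pursuer,}\\
1&\text{if he shares it with a target and with no pursuer,}\\
0&\text{otherwise.}
\end{cases}
\]
If the profile $\sigma$, started at $s_0$, reaches the capture state $s_T$ after $T$ turns, the payoff of $P_n$ is $Q^n(s_0,\sigma)=\gamma^Tq^n(s_T)$. If there is no capture, it is $0$. The discount factor $\gamma\in(0,1)$ is arbitrary, and our constructions do not depend on it. We call this game $\Gamma_D(G)$. GCR is the case of the path $1\to2\to\dots\to N$ and is denoted by $\Gamma_N(G)$.\footnote{For $N=3$, \cite{K} gives $P_3$ the payoff $0$ when all three players meet. Such a state can only be entered when $P_2$ steps onto $P_1$. He receives $-1$ under both conventions, and nothing below is affected.}

It is convenient to work more generally. An \emph{arena} is a finite digraph whose vertices are called states. A \emph{terminal} state $z$ has no successor and carries payoffs $q^n(z)\in\{-1,0,1\}$. Every other state has at least one successor and an \emph{owner}, who chooses the successor. Payoffs of plays are defined as above. The \emph{size} of an arena is its number of states plus its number of arcs.

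Strategies are deterministic and may depend on the whole history. A \emph{positional} profile $\sigma$ selects one successor $\sigma(s)$ for each nonterminal state $s$.

\begin{definition}
A positional profile $\sigma$ is a \emph{positional equilibrium} (PE) if
\[
Q^n(s_0,\sigma)\geq Q^n(s_0,\rho^n,\sigma^{-n})
\]
for every state $s_0$, every player $P_n$ and every strategy $\rho^n$.
\end{definition}

This is the property asserted in \cite[Theorem 3.1]{K}. It implies subgame perfection. We recall the usual one-step test for it.

\begin{lemma}\label{onestep}
Let $\sigma$ be positional and put $u^n(s)=Q^n(s,\sigma)$. Then $\sigma$ is a PE iff, for every nonterminal state $s$ with owner $P_n$ and every successor $s'$ of $s$,
\begin{equation}\label{test}
u^n(\sigma(s))\geq u^n(s').
\end{equation}
\end{lemma}

\begin{proof}
At every nonterminal state, $u^n(s)=\gamma u^n(\sigma(s))$. If (\ref{test}) fails, $P_n$ gains by moving once to $s'$ and then following $\sigma$. If it holds, then $\gamma^tu^n(s_t)$ is nonincreasing along every play in which the others follow $\sigma$. This sequence starts at $u^n(s_0)$, and its last term, or its limit, is the payoff of $P_n$.
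\end{proof}

Call a move in $\Gamma_D(G)$ \emph{safe} if it does not put the mover on the vertex of one of his pursuers. Staying in place is safe. The \emph{safe arena} consists of the noncapture states, the safe moves, and the capture states reached by them. An unsafe move of $P_n$ leads to a state with $u^n=-1$, while staying leads to one with $u^n\geq-\gamma$. By Lemma \ref{onestep}, therefore, \emph{the PE of $\Gamma_D(G)$ are exactly the PE of its safe arena}.

At a terminal state of the safe arena, the player who has just moved has payoff $1$; we call him the \emph{captor}. Those of his targets who share his vertex have payoff $-1$, and all other players have payoff $0$.

\section{Positional Equilibria for Perfect Information Games\label{s3}}

We first treat arenas in which no player can both gain and lose. An arena is \emph{one-sided} if each player can be declared either \emph{positive}, with terminal payoffs in $\{0,1\}$, or \emph{negative}, with terminal payoffs in $\{-1,0\}$. Fix such a declaration. A positive $P_n$ \emph{accepts} the terminal states with $q^n=1$, and a negative $P_n$ accepts those with $q^n=0$.

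\begin{lemma}\label{onesided}
A one-sided arena has a PE $\sigma$, computable in linear time, for which the set $F$ of states from which $\sigma$ terminates contains
\begin{enumerate}
\item[(F1)] every state all of whose successors lie in $F$;
\item[(F2)] every state which has a successor in $F$ and whose owner accepts all terminal states.
\end{enumerate}
\end{lemma}

\begin{proof}
We build disjoint sets $R_0,R_1,\dots$ and assign a terminal state $z(s)$ to each of their members. Let $R_0$ be the set of terminal states, with $z(s)=s$. Write $R_{\leq t}=R_0\cup\dots\cup R_t$. A state $s\notin R_{\leq t}$ belongs to $R_{t+1}$ if either
\begin{enumerate}
\item[(a)] it has a successor $s'\in R_{\leq t}$ such that its owner accepts $z(s')$, or
\item[(b)] it has no such successor, but all its successors lie in $R_{\leq t}$.
\end{enumerate}
Since $s$ was not placed earlier, in case (a) every such $s'$ lies in $R_t$, and in case (b) some successor lies in $R_t$. Let $\sigma(s)$ be such a successor in $R_t$, and put $z(s)=z(\sigma(s))$. Let $F=\bigcup_tR_t$. A state outside $F$ has a successor outside $F$, which we take as $\sigma(s)$.

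From $s\in R_t$ the play ends at $z(s)$ after $t$ turns, and from $s\notin F$ it never ends. Properties (F1) and (F2) follow from (b) and (a). It remains to check (\ref{test}) at a state $s$ with owner $P_n$.

Suppose $P_n$ is positive. In case (a), $u^n(\sigma(s))=\gamma^t$, and no successor in an earlier layer has positive value. In case (b), and when $s\notin F$, all successors have value $0$.

Suppose $P_n$ is negative, so that $u^n\leq0$ everywhere. In case (a), and when $s\notin F$, we have $u^n(\sigma(s))=0$. In case (b), every successor has value $-\gamma^{t'}$ for some $t'\leq t$, while $u^n(\sigma(s))=-\gamma^t$.

Finally, if each state keeps a count of its unplaced successors, each arc is examined a bounded number of times.
\end{proof}

Next we cut a general arena into one-sided pieces. A \emph{label} is a nonnegative integer. Suppose each $P_n$ has a \emph{good label} $g^n$ and a \emph{bad label} $b^n\neq g^n$. For a nonterminal state $s$, let $g(s)$ and $b(s)$ be the labels of its owner.

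\begin{definition}
A labelling $\ell$ of the states is \emph{stable} if the following hold at every nonterminal state $s$.
\begin{enumerate}
\item[(L1)] If some successor has label $g(s)$, then $\ell(s)=g(s)$.
\item[(L2)] If $\ell(s)=b(s)$, then all successors have label $b(s)$.
\item[(L3)] Some successor has label $\ell(s)$.
\end{enumerate}
It is \emph{faithful} if, at every terminal state $z$, $q^n(z)=1$ implies $\ell(z)=g^n$ and $q^n(z)=-1$ implies $\ell(z)=b^n$.
\end{definition}

\begin{lemma}\label{glue}
Given a stable and faithful labelling $\ell$, one can compute in linear time a PE $\sigma$ with $\ell(\sigma(s))=\ell(s)$ for all nonterminal $s$.
\end{lemma}

\begin{proof}
By (L3), the states with label $k$ and the arcs between them form an arena $\mathcal A_k$. In $\mathcal A_k$ declare $P_n$ positive if $g^n=k$ and negative otherwise. By faithfulness, $\mathcal A_k$ is one-sided. Let $\sigma$ agree on each $\mathcal A_k$ with the PE of Lemma \ref{onesided}. Since $\sigma$ preserves labels, $u^n$ can be positive only at label $g^n$ and negative only at label $b^n$.

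Let $s$ be owned by $P_n$ and let $s'$ be a successor. If $\ell(s')=\ell(s)$, then (\ref{test}) holds because it holds in $\mathcal A_{\ell(s)}$. Otherwise (L1) gives $\ell(s')\neq g^n$ and (L2) gives $\ell(s)\neq b^n$. Hence $u^n(s')\leq0\leq u^n(\sigma(s))$.
\end{proof}

If $0$ is nobody's good or bad label, stable labellings are easy to find.

\begin{lemma}\label{closure}
If $g^n,b^n\geq1$ for all $n$, then every labelling of the terminal states extends, in linear time, to a stable labelling which uses no new label other than $0$.
\end{lemma}

\begin{proof}
Apply the following rules to unlabelled states $s$ for as long as possible. If a successor has label $g(s)$, give $s$ this label. If all successors are labelled and none has label $g(s)$, give $s$ the label of a successor, avoiding $b(s)$ if possible. These states satisfy (L1)--(L3).

Give the remaining states the label $0$. Each of them has a successor among the remaining states and no successor with label $g(s)$. Since $b(s)\neq0$, they too satisfy (L1)--(L3). Counters give linear time as before.
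\end{proof}

This lemma gives no control over infinite plays. To obtain such control we allow $0$ to be a bad label, and we require the positive labels to be well founded. This is the key step of the paper.

\begin{lemma}\label{ordered}
Suppose that $b^n<g^n$ for all $n$. Every labelling of the terminal states with values in $\{0,\dots,m\}$ extends to a stable labelling $\ell$ with values in $\{0,\dots,m\}$ for which there is a linear order of the states, with the terminal states first, such that:
\begin{enumerate}
\item[(L4)] if $s$ is nonterminal and $\ell(s)\geq1$, then some successor with label $\ell(s)$ precedes $s$; if moreover $\ell(s)=b(s)$, then all successors precede $s$.
\end{enumerate}
For an arena with $k$ states and size $M$, this takes $O((m+1)kM)$ steps.
\end{lemma}

\begin{proof}
We use induction on $m$ and, for fixed $m$, on the number of nonterminal states. If $m=0$, label every state $0$; then (L1) is vacuous because $g^n\geq1$, and the other conditions are clear. If there are no nonterminal states, there is nothing to prove.

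Otherwise it suffices to label and order a nonempty set $B$ of nonterminal states, placing it directly after the terminal states, so that (L1)--(L4) hold on $B$ \emph{however the remaining states are labelled in $\{0,\dots,m\}$}. For we can then regard the members of $B$ as terminal and finish by the inner induction.

Define a set $A$ as follows. Start with the terminal states of label $m$. For as long as possible, add one nonterminal state $s$ such that either
\[
\begin{array}{l}
b(s)\neq m\text{ and some successor of $s$ is in }A,\quad\text{or}\\
b(s)=m\text{ and all successors of $s$ are in }A.
\end{array}
\]
We distinguish three cases.

\medskip\noindent\underline{\textbf{Case I.}} Some nonterminal $s$ has a terminal successor with label $g(s)$. Take $B=\{s\}$ and $\ell(s)=g(s)$. As $g(s)\neq b(s)$, all four conditions hold at $s$.

\medskip\noindent\underline{\textbf{Case II.}} Case I does not apply, and $A$ contains all nonterminal states. Let $B$ consist of all of them, with label $m$, in the order in which they entered $A$. Conditions (L2)--(L4) follow from the definition of $A$. A successor of $s$ with label $g(s)$ cannot be terminal, so its existence implies $g(s)=m=\ell(s)$. This is (L1).

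\medskip\noindent\underline{\textbf{Case III.}} Case I does not apply, and the set $B$ of nonterminal states outside $A$ is nonempty. A state of $B$ with $b(s)\neq m$ has no successor in $A$. A state of $B$ with $b(s)=m$ has at least one successor outside $A$. So deleting $A$ leaves an arena, whose nonterminal states form $B$ and whose terminal labels are at most $m-1$. Label and order $B$ by the outer induction.

We check the conditions at $s\in B$ in the original arena. If $b(s)\neq m$, then $s$ has the same successors in both arenas, so the conditions are inherited. Suppose $b(s)=m$. Then (L3) and the first part of (L4) are inherited. Condition (L1) is vacuous because $g(s)>m$. Condition (L2) and the second part of (L4) are vacuous because $\ell(s)\leq m-1$.

\medskip
This completes the induction. Apart from the recursive call, finding $B$ takes $O(M)$ steps. The sets $B$ found at any one depth of the recursion are nonempty and pairwise disjoint, so there are at most $k$ of them. There are at most $m+1$ depths.
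\end{proof}

We now combine the lemmas.

\begin{theorem}\label{abstract}
Consider an arena with $k$ states and size $M$ in which every terminal state has exactly one player with payoff $1$, its captor. Suppose there are integers $0\leq\pi(n)<n$ such that $P_n$ has payoff $-1$ only when the captor is $P_{\pi(n)}$. Call $P_n$ a \emph{root} if $\pi(n)=0$.

Then one can compute, in $O(NkM)$ steps, a PE $\sigma$ with the following property. If $\sigma$ does not terminate from $s_0$, then neither does any play from $s_0$ in which the players other than the roots follow $\sigma$.
\end{theorem}

\begin{proof}
Put $g^n=n$ and $b^n=\pi(n)$, and label each terminal state by the number of its captor. Extend the labelling by Lemma \ref{ordered}, with $m=N$. The result is stable and faithful. Let $\sigma$ be the PE constructed in Lemma \ref{glue}.

We claim that $\sigma$ terminates from every state with label $j\geq1$. In $\mathcal A_j$, the player $P_j$ has payoff $1$ at all terminal states. A player $P_n$ with $n\neq j$ and $\pi(n)\neq j$ is negative and has payoff $0$ at all of them. Thus the owner of any state with $b(s)\neq j$ accepts all terminal states of $\mathcal A_j$. The claim now follows by induction along the order in (L4), using (F1) when $b(s)=j$ and (F2) when $b(s)\neq j$.

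So if $\sigma$ does not terminate from $s_0$, then $\ell(s_0)=0$. The moves of $\sigma$ preserve the label $0$. So does every move of a root, by (L2), since $0$ is his bad label. No terminal state has label $0$, and the theorem follows.
\end{proof}

\section{GCR with $N$ Players\label{s4}}

\subsection{Positional Equilibria}

Say that $P_1$ \emph{can catch} $P_2$ from $s_0$ if he wins two-player CR against $P_2$ with the positions and the order of moves given by $s_0$, all other players being removed. The following is our main result.

\begin{theorem}\label{main}
For every graph $G$ and every $N\geq2$, the game $\Gamma_N(G)$ has a PE $\widehat\sigma$ with the following properties.
\begin{enumerate}
\item If $\widehat\sigma$ does not capture from $s_0$, then no profile $(\sigma^1,\widehat\sigma^{-1})$ captures from $s_0$.
\item $\widehat\sigma$ captures from every state from which $P_1$ can catch $P_2$.
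\item $\widehat\sigma$ can be computed in $O(N^3|V|^{2N+1})$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
The safe arena satisfies the hypotheses of Theorem \ref{abstract} with $\pi(n)=n-1$, and $P_1$ is a root. The resulting profile $\widehat\sigma$ is a PE of $\Gamma_N(G)$. Since $P_1$ has no pursuer, all his moves are safe, and Part 1 follows.

For Part 2, let $\sigma^1$ be a winning CR strategy against $P_2$. Under $(\sigma^1,\widehat\sigma^{-1})$, either $P_1$ meets $P_2$ or another capture happens first. Now apply Part 1.

Part 3 holds because the arena has $k\leq N|V|^N$ states and size $O(k|V|)$.
\end{proof}

\subsection{Capturability}

Theorem \ref{main} yields a characterization of cop-win graphs. In particular it answers the question of \cite[Section 6]{K} about trees.

\begin{theorem}\label{copwin}
For every graph $G$ and every $N\geq2$ the following are equivalent.
\begin{enumerate}
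\item $c(G)=1$.
\item $\Gamma_N(G)$ has a PE which captures from every state.
\item From every state, $\Gamma_N(G)$ has a capturing NE in deterministic strategies.
\end{enumerate}
\end{theorem}

\begin{proof}
If $c(G)=1$, then $P_1$ can catch $P_2$ from every state, so Theorem \ref{main} gives 2. Clearly 2 implies 3.

That 3 implies 1 is \cite[Theorems 5.5 and 6.2]{K}; we repeat the short argument. Let $c(G)>1$. Take any $x^1$, and successively choose $x^{n+1}$ so that a robber at $x^{n+1}$ escapes from a cop at $x^n$, whoever moves first. From $(x^1,\dots,x^N,1)$ every player can guarantee a nonnegative payoff. A capture gives some player a negative payoff, so no deterministic NE from this state captures.
\end{proof}

A noncapturing NE on a path, sustained by threats, appears in \cite[Example 5.6]{K}. The next example shows that even a PE on a tree need not capture. So the choice of equilibrium in Theorem \ref{main} matters.

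\begin{example}\normalfont
Let $N=4$. Let $G$ be the star with center $0$ and leaves $1,2,3,4$, together with a vertex $5$ attached to $2$. In the safe arena put $g^n=n$, $b^1=5$, and $b^n=n-1$ for $n\geq2$. Label the capture states by their captors. Give the four states $s^p=(1,2,3,4,p)$ the label $0$, and give $r=(1,2,0,4,1)$ the label $2$. Treat these five states as terminal and extend the labelling by Lemma \ref{closure}.

Conditions (L1)--(L3) hold at all other nonterminal states. Working backwards with them, we obtain the following.
\begin{enumerate}
\item For $x\in\{0,1\}$ and $z\in\{0,3\}$, the state $(x,5,z,4,3)$ has label $3$. Indeed, $P_3$ occupies $0$, $P_4$ must stay, neither $P_1$ nor $P_2$ can capture, and then $P_3$ captures.
\item Hence, by (L2), $(0,2,z,4,2)$ does not have label $1$ for $z\in\{0,3\}$.
\item The state $(1,0,3,4,3)$ has label $1$, since $P_1$ captures at his next turn.
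\item The state $(1,2,0,4,4)$ has label $2$, since its only successor is $r$. The state $(1,2,0,4,2)$ has label $2$, since $P_2$ captures at once.
\end{enumerate}
Also, no state has label $4$. It follows that none of the five special states has a successor carrying its owner's good label. None of them carries its owner's bad label, and at each of them staying in place preserves the label. So the labelling is stable on the whole safe arena, and it is faithful. Lemma \ref{glue} gives a PE which preserves labels, and this PE never captures from $s^1$.
\end{example}

\section{Other Pursuit Relations\label{s5}}

In \cite[Section 7]{K} the existence of a PE is claimed for arbitrary pursuit relations. We prove it for two classes of relations and then show that it is false in general.

\begin{theorem}\label{forest}
Let $D$ be acyclic, with at least one arc, and suppose every player has at most one pursuer. Then $\Gamma_D(G)$ has a PE for every $G$. It has a PE which captures from every state iff $c(G)=1$.
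\end{theorem}

\begin{proof}
In Theorem \ref{abstract} the numbering of the players is unrelated to the order of moves. So we may renumber them so that each pursuer precedes his targets. Let $\pi(n)$ be the number of the pursuer of $P_n$, or $0$ if he has none, and apply Theorem \ref{abstract} to the safe arena.

Some root has a target, and all his moves are safe. If $c(G)=1$, he can force a capture from every state, so the PE captures from every state. If $c(G)>1$, place the roots arbitrarily and place each other player where he escapes from his pursuer. Then argue as in Theorem \ref{copwin}.
\end{proof}

\begin{definition}
Partition the arcs of $D$ into \emph{layers}, the classes of the equivalence relation generated by having a common tail or a common head. We call $D$ \emph{layered} if no layer contains both an arc entering and an arc leaving the same player.
\end{definition}

Suppose that for some $K\geq2$ there is a map $h:[N]\to\mathbb Z/K\mathbb Z$ with $h(m)=h(n)+1$ for every arc $n\to m$. Then $D$ is layered, because $h$ is constant on the tails of each layer. This covers all orientations of bipartite graphs ($K=2$) and all directed cycles. The Cyclic Cops and Robbers game of \cite{K} is one instance.

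\begin{theorem}\label{layered}
If $D$ is layered, then $\Gamma_D(G)$ has a PE for every $G$. It can be computed in time linear in the size of the safe arena.
\end{theorem}

\begin{proof}
Number the layers by positive integers. Let $g^n$ be the layer of the arcs leaving $n$, and let $b^n$ be the layer of the arcs entering $n$. Where there are no such arcs, use a fresh positive integer. Since $D$ is layered, $g^n\neq b^n$.

Give a terminal state with captor $P_n$ the label $g^n$. If $P_m$ is captured there, then $n\to m$, so $b^m=g^n$. The labelling is thus faithful, and Lemmas \ref{closure} and \ref{glue} apply.
\end{proof}

With three players, the only relations which are not layered are the transitive triangles. We now show that this exception is real.

\begin{theorem}\label{counter}
Let $D$ have the arcs $1\to2$, $1\to3$, $2\to3$, and let $H$ be the graph of Figure \ref{fig}. For every $\gamma\in(0,1)$, the game $\Gamma_D(H)$ has no PE.
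\end{theorem}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[v/.style={draw,circle,inner sep=0pt,minimum size=6mm}]
\node[v,label=left:$P_1$] (n1) at (0,0) {1};
\node[v] (n2) at (1.2,0.9) {2};
\node[v] (n3) at (1.2,-0.9) {3};
\node[v] (n4) at (2.6,1.5) {4};
\node[v,label=below:$P_3$] (n5) at (2.8,0) {5};
\node[v] (n6) at (4.3,0.8) {6};
\node[v,label=right:$P_2$] (n7) at (4.3,2) {7};
\node[v] (n8) at (4.3,-0.8) {8};
\node[v] (n9) at (5.9,-0.8) {9};
\node[v] (n10) at (5.9,0.8) {10};
\node[v] (n11) at (0,1.5) {11};
\node[v] (n12) at (-1.3,1.5) {12};
\node[v] (n13) at (0,-1.5) {13};
\node[v] (n14) at (-1.3,-1.5) {14};
\foreach \a/\b in {1/2,1/3,2/4,2/5,3/5,4/5,5/6,5/8,6/7,6/8,6/10,8/9,8/10,9/10,2/11,11/12,3/13,13/14}
 \draw (n\a)--(n\b);
\end{tikzpicture}
\end{center}
\caption{The graph $H$ and the position $(1,7,5)$.}\label{fig}
\end{figure}

\begin{proof}
The graph consists of the pendant paths $2,11,12$ and $3,13,14$ and the edges given by
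\[
\begin{array}{lll}
N[1]=\{1,2,3\},&N[2]=\{1,2,4,5,11\},&N[3]=\{1,3,5,13\},\\
N[4]=\{2,4,5\},&N[5]=\{2,3,4,5,6,8\},&N[6]=\{5,6,7,8,10\},\\
N[7]=\{6,7\},&N[8]=\{5,6,8,9,10\},&N[9]=\{8,9,10\},\\
N[10]=\{6,8,9,10\}.
\end{array}
\]
Suppose $\sigma$ is a PE. Write $s\Rightarrow[nm;t]$ if, under $\sigma$ from $s$, $P_n$ captures $P_m$ at turn $t$. Under $\sigma$ all moves are safe, and a player who can capture does so at once. In particular:
\begin{itemize}
\item[$(*)$] At a noncapture state $(x,y,z,1)$ with $y\notin N[x]$ and $z\in N[x]\cup N[y]$, $P_3$ is captured within two turns: by $P_1$ if $z\in N[x]$, and by $P_2$ otherwise.
\end{itemize}
Let $s^p=(1,7,5,p)$. Staying in place leads around the cycle $s^1,s^2,s^3$. We first determine what happens if the mover \emph{leaves} his vertex and $\sigma$ is followed afterwards.

\medskip\noindent\underline{\textbf{I. If $P_2$ leaves at $s^2$, the outcome is $[13;6]$.}}

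Consider $(1,y,4,1)$ with $y\in\{6,7\}$. Here $P_1$ cannot capture at once. By moving to $2$ he secures a capture at turn $4$, because $4\notin N[y]$ and $N[4]\subseteq N[2]$. By staying in place $P_2$ would survive turn $4$, because $d(1,y)\geq3$. Hence
\begin{equation}\label{corner}
(1,y,4,1)\Rightarrow[13;4]\qquad(y\in\{6,7\}).
\end{equation}
If $P_2$ leaves, the state becomes $(1,6,5,3)$. By $(*)$, every safe move of $P_3$ other than $4$ gets him captured within three turns. So he moves to $4$, and $(1,6,5,3)\Rightarrow[13;5]$.

\medskip\noindent\underline{\textbf{II. The best outcome $P_3$ can get by leaving at $s^3$ is $[23;9]$.}}

Moving to $2$, $3$ or $6$ gets him captured by turn $3$, by $(*)$. Moving to $4$ gets him captured at turn $5$, by (\ref{corner}). It remains to show that $(1,7,8,1)\Rightarrow[23;8]$.

Let $d(1,x)\leq2$, so that $9,10\notin N[x]$. At $(x,10,9,3)$ both safe moves of $P_3$ get him captured by turn $3$, by $(*)$, and staying attains turn $3$. So $(x,10,9,3)\Rightarrow[23;3]$. At $(x,6,9,2)$, $P_2$ cannot capture before turn $4$, and moving to $10$ attains this. So $(x,6,9,2)\Rightarrow[23;4]$.

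Now let $x\in N[1]$. Whatever $P_1$ does, we get $(x,6,9,1)\Rightarrow[23;5]$. At $(x,6,8,3)$ all safe moves other than $9$ get $P_3$ captured by turn $3$, by $(*)$. So $(x,6,8,3)\Rightarrow[23;6]$.

From $(1,7,8,1)$, therefore, $P_2$ can obtain a capture at turn $8$ by moving to $6$. On the other hand, $P_3$ can survive until turn $8$ by moving to $9$ and staying there, since $d(1,8)=3$, $d(7,8)=2$, $d(1,9)=4$ and $d(7,9)=3$. Hence the outcome is $[23;8]$.

\medskip\noindent\underline{\textbf{III. If $P_1$ leaves at $s^1$, the outcome is $[12;10]$.}}

Say he moves to $x$ at turn $1$, where $\{x,\bar x\}=\{2,3\}$. Since $d(x,7)=3$, $P_2$ can avoid capture before turn $10$ by staying in place. Also $P_3$ can survive turn $10$, by moving to $\bar x$ at turn $3$ and along its pendant path at turns $6$ and $9$; here we use $d(x,\bar x)=2$ and $d(7,\bar x)=3$. So under $\sigma$ nobody is captured before turn $10$, and $P_3$ is not captured at turn $10$.

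Let $(x,y,z,1)$ be the state reached after turn $3$. Then $y\in\{6,7\}$, $z\in N[5]$, and $z\notin N[y]$ by $(*)$. We show that from this state $P_1$ can secure a capture by turn $10$. He moves to $5$ at turn $4$. If the game continues, $P_2$ cannot capture at turn $5$, and he moves to some $y'\in\{6,7,8,10\}$.
\begin{enumerate}
\item If $y'\in\{6,8\}$, then $P_1$ captures at turn $7$.
\item If $y'=7$, then $P_1$ moves to $6$ at turn $7$. Unless this is a capture, $P_2$ must stay and is captured at turn $10$.
\item If $y'=10$, then $y=6$ and so $z\in\{2,3,4\}$. After turn $6$, $P_3$ is therefore outside $N[10]$. Now $P_1$ moves to $8$ at turn $7$, and $P_2$ cannot capture at turn $8$. As $N[10]\subseteq N[8]$, $P_1$ captures at turn $10$.
\end{enumerate}
So under $\sigma$, too, $P_1$ captures by turn $10$. By the previous paragraph the outcome is $[12;10]$.

\medskip\noindent\underline{\textbf{IV. No choice at $s^1,s^2,s^3$ is consistent.}}

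This step follows the familiar pattern of games on a cycle in which each player may stop or pass (compare \cite{BGMOV,BLPR}).

Suppose $P_3$ leaves. Then $s^3\Rightarrow[23;9]$, so $P_2$ stays at $s^2$, and so $P_1$ leaves at $s^1$. But then $P_3$ would get $0$ by staying, instead of $-\gamma^9$. Hence $P_3$ stays.

Suppose $P_1$ leaves. Then staying would give $P_2$ the payoff $-\gamma^{12}$, so he leaves. But then $P_1$ would get $\gamma^7$ by staying, instead of $\gamma^{10}$. Hence $P_1$ stays.

If $P_2$ also stays, $P_1$ gets $0$, although leaving gives him $\gamma^{10}$. If $P_2$ leaves, $P_3$ gets $-\gamma^8$ from $s^3$, although leaving gives him $-\gamma^9$. Both alternatives contradict (\ref{test}).
\end{proof}

Theorem \ref{counter} excludes a deterministic positional profile which is a NE from all states at once, and this is what \cite[Theorem 3.1]{K} asserts. It does not exclude a positional NE for one given initial state.

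\section{Conclusion\label{s6}}

We have shown that GCR, on every finite graph and with any number of players, has a positional equilibrium which is computable in time polynomial in the number of states. This equilibrium can be chosen to capture from every state exactly when the graph is cop-win. Existence extends to all layered pursuit relations, but not to all relations.

Three questions remain. First, when $c(G)>1$, we have a sufficient condition for a state to admit a capturing equilibrium, but no characterization of these states. Second, we have not decided whether every acyclic layered relation with at least one arc admits a capturing PE on cop-win graphs. Third, we have not classified the relations for which a PE exists on every graph. For three players, the only undecided case is the transitive triangle with the cyclic order of moves reversed.

\end{document}
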